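# Limits of Computational Approaches for Stochastic Shortest Path on Succinct MDPs: One Rule and One Coin Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far algorithms for the stochastic shortest path (SSP) problem on succinct Markov decision processes (MDPs) can be extended. We construct one fixed succinct MDP over rational variables, with a single linear guard, a single linear rule, a single additive fair coin and unit rewards, that is universal: as the initial valuation varies, its value takes every left-computably enumerable real above a constant. Consequently, finiteness of its value is $\Sigma^0_2$-complete. Moreover, for every sound algorithmic method for upper bounds, there is an initial valuation whose value equals that constant and for which the method finds no finite bound. We also show that (a) almost-sure termination from a given valuation is undecidable for a fixed one-coin loop whose matrix has bounded powers; and (b) with several biased coins, whether the value equals 2 is undecidable for a fixed loop whose matrix has spectral radius below 1.

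## 1 Introduction

*Succinct MDPs.* Chatterjee, Fu, Goharshady and Okati [2018] describe an MDP by a while loop whose guard is one linear inequality. The body chooses among linear rules, and randomness enters additively through sampling variables. They bound the SSP value by linear potential functions, which they synthesize by linear programming for upper bounds and by quadratic programming for lower bounds.

*Beyond linear templates.* Their method gives no bound when no linear potential function exists. They propose richer templates and other algorithms as future directions, and polynomial templates were later developed by Wang et al. [2019]. One may hope that a sufficiently rich method is complete, at least for the simplest loops of the language:

$$\textbf{while } x_1\ge 0\ \textbf{ do }\ \mathbf x:=A\mathbf x+r\,\mathbf b\ \textbf{ od},\qquad \mathbb P(r=0)=\mathbb P(r=1)=\tfrac12. \tag{1}$$

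Such a loop has no nondeterminism, no branching and no product of variables. Its state is an affine function of the coin flips. With unit rewards, its value is the expected number of iterations.

*Our contributions.* We show that no complete method exists, even for (1). In each result the loop is fixed, and the input is a rational initial valuation.

1. First, we construct a loop (1) and an integer $C$ such that, for every left-computably enumerable $\alpha\in[0,\infty]$, one can compute an initial valuation of value exactly $C+\alpha$ (Theorem 1). Every value at a rational valuation is left-computably enumerable, so this determines all such values above $C$.

2. Second, every sound algorithmic method fails to give any finite upper bound at some valuation of value $C$ (Theorem 2). Finiteness of the value is $\Sigma^0_2$-complete (Corollary 1), as it is for unrestricted probabilistic programs.

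3. Finally, undecidability does not require an expanding matrix. Almost-sure termination is undecidable for a loop (1) whose matrix has bounded powers (Theorem 3). With several biased coins, exact comparison of the value with 2 is undecidable for a loop of spectral radius below 1, although that value can be approximated to any precision (Theorem 4).

*Comparison with known hardness results.* Undecidability is known for programs with branching, and for loops that choose between different matrices. Without its coin, loop (1) expresses the Positivity problem for linear recurrence sequences, which is not known to be undecidable. We know of no earlier undecidability result for (1). Our hardness does not come from Positivity: for the matrices we use, the coin-free problem is easily decidable (Remark 3).

## 2 Definitions and Examples

### 2.1 One-rule succinct MDPs

*Loops.* A *loop with $p$ coins* is a program

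$$\textbf{while } x_1\ge 0\ \textbf{ do }\ \mathbf x:=A\mathbf x+B\mathbf r\ \textbf{ od},$$

where $A\in\mathbb Q^{d\times d}$ and $B\in\mathbb Q^{d\times p}$. The vector $\mathbf r\in\{0,1\}^p$ consists of independent coins, sampled afresh in every iteration. Coins are fair unless stated otherwise. We write $T$ for the number of iterations, and $\mathrm{val}(\mathbf v)\in[0,\infty]$ for its expectation from the initial valuation $\mathbf v$.

**Remark 1.** A loop is a succinct MDP in the sense of Chatterjee et al. [2018]. The simultaneous assignment becomes sequential after copying $\mathbf x$ and $\mathbf r$ to auxiliary variables. There is only one scheduler, so with unit rewards a finite $\mathrm{val}(\mathbf v)$ is both the sup-value and the inf-value.

*Computability.* Let $W_0,W_1,\dots$ be a standard numbering of the computably enumerable (c.e.) sets of rationals. The *left-c.e.* numbers in $[0,\infty]$ are the numbers
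$$\alpha_i=\sup(\{0\}\cup W_i).$$
A real is *computable* if an algorithm approximates it to any given precision. For rational $\mathbf v$ and rational coin biases, $\mathrm{val}(\mathbf v)=\sum_{n\ge0}\mathbb P(T>n)$ is left-c.e., uniformly in $\mathbf v$.

Let $\varphi_e$ be the $e$-th partial computable function. We use Kleene's recursion theorem [Rogers 1967]: from a program for a total computable function $F$, one can compute an $e$ with $\varphi_e=\varphi_{F(e)}$. The same holds for the numbering $W_i$.

### 2.2 Signals

We will design the sequence of guard values first, and derive the matrix afterwards.

**Definition 1 (Signals).** A *signal* is given by an *offset* $s:\mathbb N\to\mathbb Q$ and *kernels* $g_0,\dots,g_{p-1}:\mathbb N\to\mathbb Q$. It is the process

$$Y_n=s(n)+\sum_{i=0}^{n}\sum_{\sigma=0}^{p-1} g_\sigma(n-i)\,r_{i,\sigma}\qquad(n\ge0),$$

where $\mathbf r_i$ is the vector of coins at time $i$. Time $n$ is *survived* if $Y_0,\dots,Y_n\ge0$. The *lifetime* of the signal is $1+\min\{n:Y_n<0\}$.

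A polynomial $\sum_k a_kz^k$ *annihilates* a sequence $w$ if $\sum_k a_kw(n+k)=0$ for all $n\ge0$. If $\psi(z)$ annihilates each of the $m$ subsequences $(w(tm+j))_{t\ge0}$, then $\psi(z^m)$ annihilates $w$.

**Lemma 1 (Realization).** *Let a monic $\chi\in\mathbb Q[z]$ annihilate all kernels, and put $d=1+\deg\chi$. There is a loop, depending only on $\chi$ and the kernels, whose matrix has characteristic polynomial $z\chi(z)$ and which has the following property. For every offset $s$ annihilated by $\chi$, the number of iterations from $\mathbf v=(0,s(0),\dots,s(d-2))$ is the lifetime of the signal.*

*Proof.* Identify a sequence annihilated by $z\chi(z)$ with its first $d$ terms. Let $A$ be the left shift on these sequences, which is a companion matrix, and let the columns of $B$ be the kernels. The vector $\mathbf v$ represents the sequence $(0,s(0),s(1),\dots)$ and satisfies the guard. After $n+1$ iterations the state is $A^{n+1}\mathbf v+\sum_{i\le n}A^{n-i}B\mathbf r_i$. Its first coordinate is $Y_n$. ∎

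**Lemma 2 (One coin).** *Consider a signal with $p$ fair coins and lifetime $T$, whose offset and kernels are annihilated by $\chi$. Let $\Lambda,\rho\ge1$ be integers such that*

$$\sum_{k\le n}\sum_\sigma\max(0,-g_\sigma(k))\le\Lambda\rho^n\quad\text{for all }n.$$

*Then there is a signal with one fair coin and lifetime $pT$. Its kernel does not depend on $s$. Its offset and kernel are annihilated by $\tilde\chi(z^p)$, where $\tilde\chi=\mathrm{lcm}(\chi,z-\rho)$.*

*Proof.* Flip the coins one after another, so that $r'_{pi+\sigma}=r_{i,\sigma}$. Define

$$g'(pk+p-1-\sigma)=g_\sigma(k),\qquad s'(pn+p-1)=s(n),$$

and $s'(pn+j)=\Lambda\rho^n$ for $0\le j<p-1$. Then $Y'_{pn+p-1}=Y_n$. At all other times $Y'$ is nonnegative, by the choice of $\Lambda$ and $\rho$. Every subsequence of $g'$ or $s'$ along a residue class modulo $p$ is annihilated by $\tilde\chi$. ∎

Suitable $\Lambda$ and $\rho$ always exist, since the kernels grow at most exponentially.

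### 2.3 Illustrative example

**Example 1 (Comparing two ages).** Consider the rule $y:=y/4+r;\ y':=y'/16+r'$, started at zero. Suppose that $r$ last showed 1 exactly $X$ iterations ago, and $r'$ exactly $X'$ iterations ago. Then

$$4^{-X}\le y\le\tfrac43\,4^{-X},\qquad 4^{-2X'}\le y'\le\tfrac43\,4^{-2X'}.$$

Hence $2y'-y>0$ if $X\ge2X'$, and $2y'-y<0$ otherwise. Thus a linear form compares two unbounded integers exactly. Since the form is bounded, a bounded additive term can switch the comparison off. Our construction rests on these two facts.

## 3 Theoretical Results

A loop cannot branch, so it cannot run a machine directly. Instead, its coins will guess the run, and its guard will reject every wrong guess.

### 3.1 Clock automata

**Definition 2 (Clock automata).** A *clock automaton* has finitely many states, an initial state, and two integer clocks $X_0,X_1$. Each transition has:

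- a source state and a target state;
- a *test*, which is $aX_i\ge bX_{1-i}$ or its negation, for positive integers $a,b$;
- a set of clocks to reset;
- possibly a symbol to print, from $\{\mathsf{up},\mathsf{down},\mathsf{pay}\}$.

Every state either has two outgoing transitions with complementary tests, or has none and is *halting*. On input $L\ge1$, the clocks start at $(L_0,L_1)=(L,0)$. In each step $t=0,1,\dots$, both clocks first increase by 1. Then the outgoing transition whose test holds is taken, and the clocks it resets are set to 0.

The next lemma is a discrete form of the classical simulation of counters by clocks with different rates [Alur et al. 1995].

**Lemma 3.** *Consider an algorithm that, on input $e\in\mathbb N$, prints a finite or infinite word over $\{\mathsf{up},\mathsf{down},\mathsf{pay}\}$. There is a clock automaton that prints the same word on input $2^e$, and halts exactly when the algorithm does.*

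*Proof.* Implement the algorithm on a counter machine with print instructions, with $e$ in the first counter [Minsky 1967]. Let the first instruction do nothing. Encode the counter values as the exponents of distinct primes $\pi_1=2,\pi_2,\dots,\pi_k$ in an integer $L$, and put $P=\pi_1\cdots\pi_k$.

The current instruction $I$ and the residue $L\bmod P$ determine the next instruction $I'$. They also determine a ratio $a/b\in\{1,\pi_j,1/\pi_j\}$ such that the next code is the positive integer $L'=(a/b)L$.

The automaton has states $(I,i,y,y')$ with $i\in\{0,1\}$ and $y,y'\in\mathbb Z/P\mathbb Z$. Such a state is halting if $I$ is. The simulation of an instruction starts in state $(I,i,L\bmod P,0)$, with $X_i=L$ and $X_{1-i}=0$. For the first instruction the value of $y$ is irrelevant, so the initial state need not depend on $e$.

A non-halting state uses the test $(a+b)X_{1-i}\ge aX_i$.

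- If the test fails, the automaton moves to $(I,i,y,y'+1)$.
- If it holds, the automaton resets $X_i$, prints the symbol of $I$ if there is one, and moves to $(I',1-i,y'+1,0)$.

In the $j$-th step spent on this instruction, the test reads $(a+b)j\ge a(L+j)$, that is, $j\ge L'$. So the instruction takes exactly $L'$ steps. Afterwards $X_{1-i}=L'$, $X_i=0$, and the stored residue is $L'\bmod P$, as required. ∎

### 3.2 Checking a run with one guard

*Letters.* Fix a clock automaton. List its transitions as *letters* $1,\dots,N$, where each transition is listed once or in several copies. Add an *exit letter* $0$.

A word $\sigma_0\cdots\sigma_{t-1}$ over $\{1,\dots,N\}$ is *legal* if it consists of copies of the first $t$ transitions of the run on input $L$. After a legal word:

- a letter $\sigma\ge1$ is *enabled* if it is a copy of the next transition of the run;
- the exit letter is *enabled* if $t\ge1$ and $\sigma_{t-1}$ prints $\mathsf{pay}$.

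*Rounds.* We use $p=N+1$ coins, one per letter, and put $m=N+4$. For $0\le j<m$, time $tm+j$ is *phase $j$ of round $t$*. Let $\mathbf u_t=\mathbf r_{tm}$, and let $|\mathbf u_t|$ be its number of ones. A coin that shows 1 in a nonzero phase is *stray*. Round $t$ *reads* $\sigma$ if it has no stray coin and $\mathbf u_t$ is the unit vector of $\sigma$.

*Linear forms.* We define four families of forms in the vectors $\mathbf u_{t'}$ with $t'<t$.

- Put $o_0=1$, and $o_t=|\mathbf u_{t-1}|$ for $t\ge1$. This form plays the role of the constant 1.
- For $t\ge1$, let $c_\sigma(t)$ be the sum of $u_{t-1,\sigma'}$ over the letters $\sigma'\ge1$ that may precede $\sigma$. For $\sigma\ge1$, these are the letters whose target is the source of $\sigma$. For $\sigma=0$, they are the letters that print $\mathsf{pay}$. Put $c_\sigma(0)=1$ if $\sigma\ge1$ leaves the initial state, and $c_\sigma(0)=0$ otherwise.
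- For each clock $X_i$ and each coefficient $a$ occurring in a test, put
$$\xi_{i,a}(t)=4^{-a(L_i+t+1)}+\sum_{t'<t}4^{-a(t-t')}\sum_{\sigma\text{ resets }X_i}u_{t',\sigma}.$$
- If $\sigma$ has the test $aX_i\ge bX_{1-i}$, put $\delta_\sigma(t)=2\xi_{1-i,b}(t)-\xi_{i,a}(t)$. If $\sigma$ has the negated test, use the opposite sign. Put $\delta_0(t)=0$.

*The checker.* The intended guard values in round $t$ are

$$
\begin{aligned}
y_{t,0}&=4o_t-4|\mathbf u_t|,\\
y_{t,1}&=o_t-|\mathbf u_t|,\\
y_{t,2}&=|\mathbf u_t|-o_t,\\
y_{t,3+\sigma}&=o_t-2u_{t,\sigma}+c_\sigma(t)+\delta_\sigma(t)\qquad(0\le\sigma\le N).
\end{aligned}
$$

The coefficient of $u_{t',\sigma}$ in $y_{t,j}$ depends only on $\sigma$, $j$ and $t-t'$. Define $g_\sigma((t-t')m+j)$ to be this coefficient, and $s(tm+j)$ to be the constant term of $y_{t,j}$. We call the resulting signal $Y$ the *checker*. Only its offset depends on $L$.

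Note that $g_\sigma(0)=-4$ for every $\sigma$. Hence, if there is no stray coin before time $tm+j$, then

$$Y_{tm+j}=\begin{cases}y_{t,0}&\text{if }j=0,\\ y_{t,j}-4|\mathbf r_{tm+j}|&\text{if }j\ne0.\end{cases}\tag{2}$$

Let $\psi(z)=z^2\prod_a(z-4^{-a})$, where $a$ ranges over the distinct coefficients occurring in tests. Then $\psi(z^m)$ annihilates the kernels and, for every $L$, the offset. The kernels are absolutely summable, and $|s(n)|\le4$. Fix an integer $M\ge4+\sum_{\sigma,k}|g_\sigma(k)|$. Then

$$|Y_n|\le M\quad\text{for all }n,\text{ all }L\text{ and all coin outcomes}.\tag{3}$$

**Lemma 4.** *Suppose that rounds $0,\dots,t-1$ read a legal word. Then $Y$ is nonnegative in all phases $1,\dots,m-1$ of round $t$ if and only if this round reads an enabled letter. In that case $Y_{tm}=0$. If the round reads a letter $\sigma$ that is not enabled, then its first negative value occurs in phase $3+\sigma$.*

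*Proof.* We have $o_t=1$ and $c_\sigma(t)\in\{0,1\}$. For $\sigma\ge1$, $c_\sigma(t)=1$ means that $\sigma$ leaves the current state. Also, $c_0(t)=1$ means that the exit letter is enabled.

Let $X_0,X_1\ge1$ be the clock values after the increment of step $t$. The number $\xi_{i,a}(t)$ is a sum of distinct powers of $4^{-a}$, the largest of which is $4^{-aX_i}$. Therefore

$$4^{-aX_i}\le\xi_{i,a}(t)\le\tfrac43\,4^{-aX_i}\le\tfrac13.$$

If $aX_i\ge bX_{1-i}$, then $\xi_{i,a}(t)\le\frac43\xi_{1-i,b}(t)$. Otherwise $\xi_{i,a}(t)\ge3\xi_{1-i,b}(t)$. So for $\sigma\ge1$, the form $\delta_\sigma(t)$ is positive if the test of $\sigma$ holds and negative if it fails. Always $|\delta_\sigma(t)|\le\frac23$.

We now apply (2) phase by phase. Phases 1 and 2 are both nonnegative exactly when they contain no stray coin and $|\mathbf u_t|=1$. In the later phases $y_{t,3+\sigma}<4$, so a first stray coin makes $Y$ negative. Without stray coins there are two cases.

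- If $u_{t,\sigma}=0$, then $y_{t,3+\sigma}\ge\frac13$.
- If $u_{t,\sigma}=1$, then $y_{t,3+\sigma}=c_\sigma(t)-1+\delta_\sigma(t)$. This is nonnegative exactly when $c_\sigma(t)=1$ and $\delta_\sigma(t)\ge0$, that is, when $\sigma$ is enabled.

Finally, $|\mathbf u_t|=1$ gives $y_{t,0}=0$. ∎

### 3.3 A universal loop

**Theorem 1.** *There are a loop of the form (1), an integer $C$, and a computable map $i\mapsto\mathbf v(i)\in\mathbb Q^d$ such that, for every $i$, the loop terminates almost surely from $\mathbf v(i)$ and*
$$\mathrm{val}(\mathbf v(i))=C+\alpha_i.$$

*Proof sketch.* The proof has three ingredients.

- The probability of guessing $t$ steps correctly decays like $D^{-t}$, for a constant $D$. The exit letter switches the checker off and starts a countdown of length about $D^t$, so the two exponentials cancel.
- By varying the number of copies of a transition, the automaton can double or halve the contribution of later exits. It can thus add any enumerable sum of powers of 2 to the value, up to a fixed factor.
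- The remaining contributions form a bounded computable real, which depends on the program being simulated. By the recursion theorem, the program can compute its own remainder and compensate for it.

*Formal proof of Theorem 1.*

**Step 1: the automaton.** On input $e$, our algorithm computes $\varphi_e(0),\varphi_e(1),\dots$ in turn. For each value $j$ it obtains, it prints $\mathsf{down}^j\,\mathsf{pay}\,\mathsf{up}^j$. Let $S(e)\in[0,\infty]$ be the sum of $2^{-j}$ over these values, counted with multiplicity.

Take the automaton of Lemma 3, with input $2^e$. List a transition once if it prints $\mathsf{down}$, four times if it prints $\mathsf{up}$, and twice otherwise. Let $\Delta_t$ be the number of $\mathsf{up}$ symbols minus the number of $\mathsf{down}$ symbols printed in the first $t$ steps. There are $2^{t+\Delta_t}$ legal words of length $t$. Let $\mathcal P$ be the set of $t\ge1$ such that step $t-1$ prints $\mathsf{pay}$. Then

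$$\sum_{t\in\mathcal P}2^{\Delta_t}=S(e).\tag{4}$$

**Step 2: the signal.** Put $D=2^{pm-1}$ and $K=2mM$. Since $p\ge3$, we have $D\ge4^m$. For $k\in\mathbb Z$ define

$$G(k)=D^{\lfloor k/m\rfloor}\,4^{\,k\bmod m},\qquad \varepsilon(k)=\begin{cases}-1&\text{if }m\mid k,\\ +1&\text{otherwise.}\end{cases}$$

Then $G(0)=1$, $G(k+1)\ge4G(k)$ and $G(k+m)=D\,G(k)$. Let $f(k)=0$ for $0\le k<m$, and

$$f(k)=K\,\varepsilon(k)\,\frac km\,G(k)\qquad(k\ge m).$$

Obtain a signal $\hat Y$ from the checker by adding $f$ to the kernel $g_0$, and adding $KD^t$ to $s(tm)$ for every $t$. Its kernels and offset are annihilated by $\psi(z^m)(z^m-D)^2$. Let $T$ be its lifetime.

Let $\mathcal L_t$ be the event that rounds $0,\dots,t-1$ read a legal word. On $\mathcal L_t$, coin 0 has not shown 1 before round $t$, so $f$ contributes nothing up to the end of round $t$. The added offset only raises phase 0. By Lemma 4, on $\mathcal L_t$ all earlier rounds are survived, and round $t$ is survived exactly when it reads an enabled letter.

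Thus $\mathcal L_t$ is the disjoint union of three events:

- $\mathcal L_{t+1}$;
- the event $H_t$ that round $t$ reads an enabled exit letter;
- the event $J_t$ that the signal first becomes negative in round $t$.

We have $\mathbb P(\mathcal L_t)\le(4\cdot2^{-pm})^t\le2^{-t}$. So the events $H_t,J_t$ for $t\ge0$ partition the sample space up to a null set. The event $H_t$ is empty for $t\notin\mathcal P$, and

$$\mathbb P(H_t)=2^{t+\Delta_t}\,2^{-pm(t+1)}=2^{-pm}\,2^{\Delta_t}D^{-t}\qquad(t\in\mathcal P).\tag{5}$$

**Step 3: the lifetime after an exit.** Condition on $H_t$, and put $h_i=r_{tm+i,0}$. Then $h_0=1$ and $h_1=\dots=h_{m-1}=0$, and the later $h_i$ are independent fair coins. For $k\ge m$,

$$\hat Y_{tm+k}=Y_{tm+k}+\mathbf 1_{m\mid k}\,KD^{t+k/m}+\sum_{i=0}^{k-m}f(k-i)\,h_i.\tag{6}$$

Suppose first that $m\nmid k$. Then $f(k)\ge K$ and $|f(k-i)|\le4^{-i}f(k)$. The sum in (6) is therefore at least $\frac23f(k)\ge M$. By (3), $\hat Y_{tm+k}\ge0$.

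Now let $k=\ell m$ with $\ell\ge1$. Define

$$Z=-\sum_{i\ge0}\varepsilon(i)\,G(-i)\,h_i.$$

The term $i=0$ contributes 1, and $G(-i)\le4^{-i}$. Hence $\frac23\le Z\le\frac43$. The conditional distribution of $Z$ depends on neither $t$ nor $e$.

For $i\le k-m$ we have $f(k-i)=KD^\ell\,\varepsilon(i)\,(\ell-i/m)\,G(-i)$. Every $i>k-m$ satisfies $i\ge\ell$. So the sum in (6), divided by $KD^\ell$, differs from $-\ell Z$ by at most

$$\sum_{i\le k-m}\frac im\,4^{-i}+\sum_{i>k-m}\ell\,4^{-i}\ \le\ \sum_{i\ge0}i\,4^{-i}=\frac49.$$

Also $|Y_{tm+k}|/(KD^\ell)\le\frac12$ by (3). Therefore

$$\left|\frac{\hat Y_{(t+\ell)m}}{KD^\ell}-\bigl(D^t-\ell Z\bigr)\right|<1.$$

It follows that there is a least $\ell^*\ge1$ with $\hat Y_{(t+\ell^*)m}<0$. It satisfies $\ell^*Z>D^t-1$ and $(\ell^*-1)Z<D^t+1$. Thus $|\ell^*-D^t/Z|\le3$. Since $T=1+(t+\ell^*)m$, we obtain

$$\left|T-\frac{mD^t}{Z}\right|\le m(t+4)\qquad\text{on }H_t.\tag{7}$$

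On $J_t$ we have $T\le m(t+1)$. In particular, $T$ is almost surely finite.

**Step 4: the expectation.** Put $\kappa=m\,\mathbb E(1/Z)$, using the distribution of $Z$ from Step 3. This is a positive computable real, because truncating the series for $Z$ after the term $i=n$ changes it by at most $4^{-n}$. Define

$$w_t=\mathbb E\bigl(T\,\mathbf 1_{H_t\cup J_t}\bigr)-\kappa D^t\,\mathbb P(H_t).$$

By Step 3, $|w_t|\le m(t+4)\,\mathbb P(\mathcal L_t)\le m(t+4)2^{-t}$. So $w(e)=\sum_{t\ge0}w_t$ converges absolutely, and $|w(e)|\le10m$.

On $H_t\cup J_t$ we have $T\le\frac32mD^t+m(t+4)$. Hence the expectation and the probability in the definition of $w_t$ are rationals, which can be computed from $e$ and $t$ by enumerating finitely many coin sequences. Together with the tail bound, this shows that **$w(e)$ is a computable real, uniformly in $e$**. This holds for every $e$, whether or not $\varphi_e$ is total.

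By (4) and (5),
$$\mathbb E(T)=w(e)+\kappa\,2^{-pm}S(e).$$

Apply Lemma 2 and then Lemma 1. The kernels and the annihilating polynomial do not depend on $e$. So we obtain one loop of the form (1), and valuations $\mathbf v_e$ computable from $e$, with

$$\mathrm{val}(\mathbf v_e)=p\,w(e)+\lambda\,S(e),\qquad\lambda=p\,\kappa\,2^{-pm}>0.\tag{8}$$

The loop terminates almost surely from every $\mathbf v_e$.

**Step 5: cancelling the remainder.** Put $C=10pm+1$. For all $i$ and $e$, the number

$$\beta_{i,e}=\frac{C+\alpha_i-p\,w(e)}{\lambda}$$

lies in $(0,\infty]$. Since $w(e)$ and $\lambda$ are computable, the dyadic rationals below $\beta_{i,e}$ can be enumerated, uniformly in $i$ and $e$.

Consider the following procedure. It keeps a dyadic number $q$, initially 0. Whenever the enumeration produces some $q'>q$, it outputs finitely many $j\in\mathbb N$, with repetitions allowed, whose powers $2^{-j}$ sum to $q'-q$. It then sets $q=q'$.

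Let $F_i(e)$ be an index of the partial function that lists the outputs of this procedure. The map $(i,e)\mapsto F_i(e)$ is total and computable, and $S(F_i(e))=\beta_{i,e}$.

By the recursion theorem, we can compute from $i$ an index $e$ with $\varphi_e=\varphi_{F_i(e)}$. Since $S(e)$ depends only on $\varphi_e$, we have $S(e)=\beta_{i,e}$. Then (8) gives $\mathrm{val}(\mathbf v_e)=C+\alpha_i$. Put $\mathbf v(i)=\mathbf v_e$. ∎

## 4 Computational Results

We first draw the consequences for upper bounds. We then treat matrices that do not expand.

### 4.1 No complete approach for upper bounds

In this subsection we fix the loop and the constant $C$ of Theorem 1.

**Definition 3 (Sound methods).** A *sound method* is a c.e. set $\mathcal M\subseteq\mathbb Q^d\times\mathbb Q$ such that $\mathrm{val}(\mathbf v)\le\theta$ whenever $(\mathbf v,\theta)\in\mathcal M$ and $\mathrm{val}(\mathbf v)$ is finite.

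Informally, $\mathcal M$ lists the upper bounds that an approach can certify. The approach may take unlimited time, and may assume that the expected termination time is finite. By the decidability of real arithmetic, this covers the search over all polynomial or semialgebraic potential functions, with semialgebraic invariants. It also covers provability in any sound, effectively axiomatized theory.

**Theorem 2.** *From an enumerator of a sound method $\mathcal M$, one can compute a valuation $\mathbf v$ such that $\mathrm{val}(\mathbf v)=C$ and $(\mathbf v,\theta)\notin\mathcal M$ for every $\theta$.*

*Proof.* By the recursion theorem, there is an index $i$ such that $W_i$ is enumerated as follows. Search $\mathcal M$ for a pair $(\mathbf v(i),\theta)$. If one is found, enumerate $|\theta|+1$ and stop.

If a pair were found, then $\mathrm{val}(\mathbf v(i))=C+|\theta|+1$ would be finite and larger than $\theta$. This contradicts soundness. So no pair is found, $\alpha_i=0$, and $\mathrm{val}(\mathbf v(i))=C$. ∎

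In particular, no computable function of $\mathbf v$ bounds all the finite values of this loop. In contrast, loop unrolling always gives lower bounds that converge to the value.

**Corollary 1.** *For rational initial valuations of this loop:*

1. *the problem "$\mathrm{val}(\mathbf v)<\infty$" is $\Sigma^0_2$-complete;*
2. *the problem "$\mathrm{val}(\mathbf v)\ge C+1$" is $\Pi^0_2$-complete;*
3. *the problem "$\mathrm{val}(\mathbf v)>C$" is $\Sigma^0_1$-complete;*
4. *some value is finite but is not a computable real.*

*Proof.* Membership in these classes holds because the value is uniformly left-c.e. Finiteness, infinity and nonemptiness of a c.e. set $W$ are complete for $\Sigma^0_2$, $\Pi^0_2$ and $\Sigma^0_1$, respectively [Rogers 1967]. Apply Theorem 1 with $\alpha=|W|$ for items 1 and 3, and with $\alpha=1-2^{-|W|}$ for item 2. For item 4, let $\alpha$ be the sum of $4^{-e}$ over all $e$ such that $\varphi_e(0)$ is defined. ∎

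### 4.2 Matrices with bounded powers

**Theorem 3.** *There is a loop of the form (1), whose nonzero eigenvalues are simple and of modulus at most 1, for which almost-sure termination from a given rational valuation is undecidable. More precisely, there are a constant $C'$ and valuations $\mathbf v_e$, computable from $e$, such that:*

- *if $\varphi_e(0)$ is undefined, then $\mathrm{val}(\mathbf v_e)\le C'$;*
- *otherwise, the loop runs forever from $\mathbf v_e$ with positive probability.*

*Proof.* Apply Lemma 3 to the algorithm that computes $\varphi_e(0)$ and then prints $\mathsf{pay}$. List every transition once. In the checker, add $M$ to $g_0(k)$ for all $k\ge m$. As in Step 2 above, this does not affect a round that follows a legal word, so Lemma 4 still applies.

If $\varphi_e(0)$ is undefined, exactly one letter is enabled after each legal word, and it is not the exit letter. Each round is then survived with conditional probability $2^{-pm}\le\frac12$. So the expected lifetime is at most $2m$.

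Otherwise, with positive probability a legal word is followed by an enabled exit letter. From the next round on, the added term is at least $M$. By (3), the signal stays nonnegative forever.

The negative parts of the kernels are summable, so Lemma 2 applies with $\rho=1$. Lemma 1 then gives a loop whose matrix has characteristic polynomial $z\,\psi(z^{mp})(z^p-1)$. Its nonzero roots are simple and of modulus at most 1. Take $C'=2mp$. ∎

### 4.3 Stable matrices

**Theorem 4.** *There is a loop with finitely many coins of rational bias such that:*

1. *its matrix has spectral radius less than 1;*
2. *$\mathrm{val}(\mathbf v)=O(\log(2+\|\mathbf v\|))$ for all $\mathbf v$, and $\mathrm{val}(\mathbf v)$ can be computed to any precision from a rational $\mathbf v$;*
3. *for rational $\mathbf v$, both "$\mathrm{val}(\mathbf v)=2$" and "$\mathrm{val}(\mathbf v)\ge2$" are undecidable.*

*Proof sketch.* Wrong letters are rejected in different phases, so the value would normally depend on the whole run. We choose the biases so that this dependence cancels.

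*Formal proof of Theorem 4.* Apply Lemma 3 to the algorithm that computes $\varphi_e(0)$ and then halts, printing nothing. List every transition once. Add one more coin to the checker, with kernel $-(M+1)$ at 0 and zero elsewhere. By (3), the signal is negative whenever this coin shows 1, and it is unchanged otherwise. Lemma 1 gives a loop with characteristic polynomial $z\,\psi(z^m)$, together with valuations $\mathbf v_e$. This proves item 1.

*The biases.* Define $\gamma>0$ and $\omega_0,\dots,\omega_N$ by

$$\gamma\Bigl(1+\sum_{\sigma=0}^N(2^{3+\sigma}-1)\Bigr)=\frac14,\qquad\omega_\sigma=\gamma\,2^{3+\sigma}.$$

Let coin $\sigma$ show 1 with probability $\omega_\sigma/(1+\omega_\sigma)$. Let the extra coin show 0 with probability $\frac12\prod_\sigma(1+\omega_\sigma)$. This number is less than 1, because $\sum_\sigma\omega_\sigma\le\frac87\cdot\frac14$ and $\exp(2/7)<2$.

With these biases, all coins show 0 with probability $\frac12$, and coin $\sigma$ alone shows 1 with probability $\omega_\sigma/2$.

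*Item 2.* After $O(\log(2+\|\mathbf v\|))$ iterations, the contribution of $\mathbf v$ to the guard stays at most 4 in absolute value. From then on, the loop stops whenever the extra coin shows 1. This gives an effective geometric tail bound for $T$, and both claims follow.

*Item 3.* Condition on the event that rounds $0,\dots,t-1$ read a legal word and are survived. Let $V_t$ be the conditional expected number of survived times $n\ge tm$. The numbers $V_t$ are uniformly bounded because of the extra coin, and $\mathrm{val}(\mathbf v_e)=1+V_0$.

By the proof of Lemma 4, a nonzero phase can be survived only if all coins show 0. The contributions to $V_t$ are as follows.

- If $|\mathbf u_t|\ge2$, then phase 0 is not survived.
- If $\mathbf u_t=\mathbf 0$, then only phases 0 and 1 can be survived. This contributes $\frac12+\frac14$.
- If $\mathbf u_t$ is the unit vector of $\sigma$, then phases $0,\dots,2+\sigma$ contribute
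$$\sum_{j=0}^{2+\sigma}\omega_\sigma2^{-j-1}=\gamma\,(2^{3+\sigma}-1).$$

These terms sum to $1-\gamma$. If the automaton has halted, no letter is enabled, and so $V_t=1-\gamma$.

Otherwise exactly one letter $\sigma$ is enabled. Phases $3+\sigma,\dots,m-1$ then contribute a further
$$\omega_\sigma(2^{-3-\sigma}-2^{-m})=\gamma-\omega_\sigma2^{-m},$$
and the next round is reached with probability $\omega_\sigma2^{-m}$. Hence

$$V_t-1=\omega_\sigma2^{-m}\,(V_{t+1}-1).$$

Every factor $\omega_\sigma2^{-m}$ lies in $(0,\frac12)$. If the automaton never halts, boundedness gives $V_0=1$. If it halts, then $V_0-1$ is a positive multiple of $-\gamma$. Thus $\mathrm{val}(\mathbf v_e)=2$ if $\varphi_e(0)$ is undefined, and $\mathrm{val}(\mathbf v_e)<2$ otherwise. ∎

### 4.4 Remarks

**Remark 2 (Linear potential functions).** Our results are consistent with the algorithms of Chatterjee et al. [2018], which optimize over linear potential functions $h(\mathbf x)=\mathbf a^{\mathrm T}\mathbf x+b$. Their condition (C4) requires the one-step change of $h$ to be bounded on the guard's half-space. For a one-rule loop this forces $\mathbf a^{\mathrm T}A=\mathbf a^{\mathrm T}$, so $h$ performs a random walk with independent increments. Theorem 2 shows that no relaxation of these conditions yields a sound and complete algorithmic method.

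**Remark 3 (The role of the coins).** In each of our loops, some power of $A$ has only nonnegative rational eigenvalues. Suppose that the coins are removed. Along each residue class modulo that power, the guard is then eventually a sum of polynomials times powers of distinct positive rationals. The dominant term determines its sign from a computable time on, so termination from a given valuation is decidable.

**Remark 4 (Constants).** All entries of our matrices and initial valuations are dyadic rationals. They are therefore floating-point constants of finite precision, as the grammar of succinct MDPs requires.

## 5 Related Works

*Decidable classes.* Giesl, Giesl and Hark [2019] decide termination and compute exact expected runtimes for loops with one linear guard and random integer increments. This corresponds to $A=I$. Meyer and Giesl [2025] decide whether the expected runtime is finite on all inputs, for loops that choose at random between two commuting diagonalizable updates.

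*Linear and polynomial loops.* Threshold problems for products of several matrices are undecidable [Blondel and Canterini 2003]. Those reductions use different linear parts, whereas both outcomes of the coin in (1) share one matrix.

Fijalkow et al. [2019] prove that point-to-point reachability is undecidable for linear systems with additive controls from a finite union of affine subspaces. Their controls carry entire state vectors, while ours is a single bit.

Zhao, Zhao and Gan [2026] show that termination from all initial states is $\Pi^0_2$-complete for integer linear-constraint loops, even with one free bit. Their transitions are given by a conjunction of inequalities over the integers, and have no probabilities. Moosbrugger [2026] proves undecidability for deterministic loops with a linear guard and a polynomial update.

*Comparison with Kaminski and Katoen [2015].* That work places expected outcomes and termination of probabilistic programs in the arithmetical hierarchy. The idea of offsetting an exponentially small probability by an exponentially long run appears there. The differences are as follows.

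- *Problem difference:* their language is Turing complete through its control flow. We use one fixed loop whose state is affine in the coin flips.
- *Result difference:* we match their $\Sigma^0_2$-completeness of finite expected runtime on a given input, and we also prescribe the value exactly. For almost-sure termination they obtain $\Pi^0_2$-completeness, whereas Theorem 3 gives only $\Pi^0_1$-hardness.
- *Proof-technique difference:* their reductions execute a machine. Ours guess its run and verify it with one linear inequality.

*Borrowed tools.* The prime encoding of counters is due to Minsky [1967]. Simulating counters by comparing clocks at different rates comes from the theory of hybrid automata [Alur et al. 1995; Henzinger et al. 1998]. Lemma 1 is the standard state-space realization of linear recurrences.

## 6 Conclusion

One guard, one linear rule and one additive fair coin already make the SSP value universal. Richer templates can enlarge the class of succinct MDPs that admit certified upper bounds, but no sound algorithm covers all instances of finite value.

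Our loops have large dimension, and our proofs use non-integer coefficients and discrete noise. We leave open the least dimension in which undecidability occurs, the case of integer matrices, and the case of continuous sampling distributions.
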